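\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{Thm}{Theorem}
\newtheorem{Pro}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\setlist{itemsep=2pt,topsep=4pt}
\allowdisplaybreaks
\title{\bfseries Score-Ordered Conformal Testing:\\ Exact False Discovery Rate and the Sharp Cost of Order}
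\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Independently smoothed conformal $p$-values are exactly uniform, but they can lead the Benjamini--Hochberg (BH) procedure to reject one hypothesis and retain another with a larger score. Deng and Fu showed that sorting the auxiliary draws by score destroys validity. We determine how score order can be restored and what this costs. Every exactly uniform, score-ordered rule that never exceeds the ordinary conformal $p$-values violates false discovery rate (FDR) control. A solution exists once the values may leave their rank cells. Replacing each rank by the matching order statistic of $n+1$ independent uniforms gives ordered, uniform $p$-values for which BH has FDR exactly $\pi_0\alpha$, for every calibration size $n$, number of tests, and level. No other strictly increasing randomization of the ranks has this property. Among exact, ordered rank rules that keep the bound $\pi_0\alpha$, it has the largest single-test power against alternatives with a monotone likelihood ratio. It also has the smallest mean squared error, which equals that of independent smoothing with $n/2$ calibration scores. Finally, we drop exactness. For ordered rules that evaluate each test score separately, the normalized conservativeness $\beta$ and noise $\nu$ must satisfy $\sqrt\beta+\sqrt\nu\ge1$ as $n\to\infty$, and every point of this boundary is attained.
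\end{abstract}

\section{Introduction}\label{sec:intro}
A multiple testing procedure selects discoveries from $m$ hypotheses while limiting the share of mistakes among them. Let $\cH_0$ be the set of true nulls, and put $\pi_0=|\cH_0|/m$. If $V$ of the $R$ rejections are true nulls, the false discovery proportion and the false discovery rate are
\[
 \FDP=\frac{V}{R\vee1},\qquad \FDR=\EE[\FDP].
\]
At level $\alpha\in(0,1)$, the BH procedure \citep{bh1995} rejects the $k$ smallest $p$-values, where $k$ is the largest index with $p_{(k)}\le\alpha k/m$. Its FDR equals $\pi_0\alpha$ for independent $p$-values with uniform nulls \citep{by2001,finner2001}. It is at most $\pi_0\alpha$ under positive regression dependence on the true nulls (PRDS) \citep{by2001}.

In conformal testing, the null distribution is known only through calibration scores $C_1,\ldots,C_n$. A test score $S_j$, for which large values are significant, has rank and ordinary $p$-value
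\[
 K_j=1+\#\{i:C_i\ge S_j\},\qquad P_j=K_j\delta,\qquad \delta=\frac1{n+1}.
\]
These values are PRDS \citep{bates2023}. The FDR of BH equals $\pi_0\alpha$ when $\alpha(n+1)/m$ is an integer \citep{mary2022}, which requires $n+1\ge m/\alpha$. For small $n$ the procedure can be very conservative, and the limits on its power are studied by \citet{mary2022} and \citet{hennhofer2026}. The usual remedy is to use $(K_j-1+U_j)\delta$, with independent uniforms $U_j$ \citep{vovk2022}. \citet{deng2026} prove that this independent smoothing is PRDS, including its version for atomic scores.

Independent smoothing disregards the order of test scores that share a rank. When $m$ is much larger than $n$, many tests share each rank, and the rejection set need not consist of the highest scores. \citet{deng2026} examine the natural correction, which hands out the sorted uniforms in score order within each rank cell. They show that the resulting null values are not valid and that the FDR can far exceed $\alpha$. This leaves a basic question. Can conformal $p$-values be exactly uniform, ordered by score, and valid for BH at the same time? If so, what is lost?

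An obvious candidate uses one uniform for all tests, as conformal predictive distributions do \citep{vovk2019}. A shared uniform is known to improve other FDR procedures \citep{xu2023}. We show that it fails here, together with every other exact, ordered rule that stays below $P_j$. The failure occurs with independent continuous scores, so it is different from the failure caused by covariate-shift weights \citep{lim2026}. A related negative result is that of \citet{rajchert2023}, who show that the additive correction in competition tests cannot in general be replaced by a smaller constant.

The three properties are nevertheless compatible. Draw $n+1$ independent uniforms, sort them, and set
\[
 Q_j=U_{(K_j)}.
\]
Substituting the order statistics of an auxiliary sample for ranks is an idea of \citet{bell1965}. Our contribution concerns its role in multiple testing. We prove that BH then has FDR exactly $\pi_0\alpha$ for all $n$, $m$, and $\alpha$, that this identity characterizes the construction, and that the construction is optimal among exact rank rules. Its error shows that score order costs exactly half of the calibration sample. We then find the full trade-off between conservativeness and noise, with ordinary conformal values at one end and $U_{(K_j)}$ at the other. \citet{habiger2026} study the least randomization needed for a single discrete $p$-value. The noise found here is forced by the joint requirements of order and FDR control, and it moves a typical value across order $\sqrt n$ rank cells.

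Section~\ref{sec:setup} defines ordered rules and derives an FDR identity. Section~\ref{sec:failure} rules out smoothing within rank cells. Section~\ref{sec:exact} proves exactness and uniqueness of order-statistic smoothing. Section~\ref{sec:cost} establishes its optimality and the sharp trade-off. All proofs are in the appendices.

\section{Ordered rules and an FDR identity}\label{sec:setup}
\subsection{Models, rules, and grids}
Fix $n\ge1$, and write $N=n+1$ and $x_b=b\delta$ for $0\le b\le N$. A \emph{model} consists of a law for $\bC=(C_1,\ldots,C_n)$ and $\bS=(S_1,\ldots,S_m)$, together with a set $\cH_0$, such that all scores are distinct almost surely and
\begin{equation}\label{eq:exch}
 (\bC,\bS_{\cH_0})\text{ is exchangeable conditional on }\bS_{\cH_0^c}.
\end{equation}
This is the exchangeability condition of \citet{deng2026}. A model is \emph{independent} if all scores are independent and continuously distributed, and the calibration and null scores share one distribution function $F_{\mathrm{null}}$. In that case $p_j=1-F_{\mathrm{null}}(S_j)$ is the oracle $p$-value.

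A \emph{rule} computes $\bQ\in[0,1]^m$, for every $m$, from the scores and independent auxiliary randomness. We take rules to be symmetric in the calibration scores. Permuting these scores at random achieves this without changing the law of $\bQ$ in any model. A rule is
\begin{itemize}
\item \emph{ordered} if, for any distinct scores, $S_i>S_j$ implies $Q_i\le Q_j$ almost surely;
\item \emph{exact} if $Q_j\sim\Unif(0,1)$ for every null $j$ in every model;
\item \emph{BH-valid} if BH applied to $\bQ$ has $\FDR\le\pi_0\alpha$ for every $m$, model, and $\alpha\in(0,1)$;
\item \emph{pointwise} if $Q_j=q(S_j,\bC,\xi)$, where the function $q$ and the auxiliary variable $\xi$ do not depend on $j$ or $m$.
\end{itemize}
An ordered rule makes BH reject all scores above a threshold. A pointwise rule fixes the map from scores to $p$-values before the test data arrive. It may use the numerical values of the calibration scores, for example through interpolation or a fitted tail.

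A \emph{grid} is a random vector $0\le D_1\le\cdots\le D_N\le1$, independent of the scores. It defines the ordered pointwise rule
\[
 Q_j=D_{K_j}.
\]
The ordinary grid is $D_b=x_b$, and a shared uniform gives $D_b=(b-1+U)\delta$. We write $F_b$ for the distribution function of $D_b$. Grids use only ranks. Their guarantees therefore extend to atomic scores when ties are broken by independent uniform labels.

\subsection{The FDR of a grid}
Let $\cT$ be the set of vectors $\bt$ with $0<t_1\le\cdots\le t_N<1$. Run a step-up procedure on the grid itself, with critical values $\bt$, and define
\begin{equation}\label{eq:Lambda}
 B=B(\bt)=\max\bigl(\{b:D_b\le t_b\}\cup\{0\}\bigr),\qquad
 \Lambda(\bt)=\EE\!\left[\frac{x_B}{t_B}\right].
\end{equation}
The ratio is zero when $B=0$. For a null $i$, let $Z_1>\cdots>Z_N$ be the pooled scores $C_1,\ldots,C_n,S_i$, put $Z_{N+1}=-\infty$, and set
\[
 t_b^{(i)}=\frac\alpha m\bigl(1+\#\{j\ne i:S_j>Z_{b+1}\}\bigr).
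\]

\begin{Pro}[FDR identity]\label{prop:identity}
For every grid and every model,
\begin{equation}\label{eq:identity}
 \FDR=\frac\alpha m\sum_{i\in\cH_0}\EE\bigl[\Lambda(\bt^{(i)})\bigr].
\end{equation}
A grid is BH-valid if and only if $\Lambda\le1$ on $\cT$. It has $\FDR=\pi_0\alpha$ for every $m$, model, and level if and only if $\Lambda=1$ on $\cT$.
\end{Pro}

Appendix~\ref{app:identity} proves the identity by conditioning on the pooled scores, as in \citet{marandon2024} and \citet{deng2026}. The identity reverses the usual roles. The auxiliary variables act as $p$-values, and the data supply the critical values.

The next result shows that the numerical values of the scores cannot help a pointwise rule in the worst case.

\begin{Pro}[Reduction to grids]\label{prop:reduction}
For every BH-valid, ordered, pointwise rule, there are a BH-valid grid $\bD$ and a sequence of models with a single test, which is null, along which $(K_1,Q_1)$ converges in distribution to $(K_1,D_{K_1})$.
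\end{Pro}

The proof, in Appendix~\ref{app:reduction}, uses Ramsey's theorem to pass to an order-invariant rule. This device is familiar from the study of decision trees \citep{moran1985}.

\section{Failure of smoothing within rank cells}\label{sec:failure}
The requirement $Q_j\le P_j$ ensures that smoothing loses no discovery of ordinary conformal BH. The following theorem covers all exact, ordered rules with this property. The allocation may depend on the whole test batch, and the draws in different cells may have any joint law.

\begin{Thm}[Impossibility within cells]\label{thm:nogo}
Suppose an exact, ordered rule satisfies $Q_j\le P_j$ for all $j$. Then, given the scores, tests of equal rank receive the same value, which is uniform on $(P_j-\delta,P_j)$. Moreover:
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $n\ge1$, with $m=3$ and $\alpha=3\delta/2$, there is a model with $\FDR=\frac76\pi_0\alpha$ and an independent model with $\FDR>\pi_0\alpha$.
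\item For each sufficiently small $\alpha$ and all sufficiently large $n$, there are an $m$ and an independent model in which every such rule has $\FDR>1.04\,\alpha$.
\end{enumerate}
\end{Thm}

Appendix~\ref{app:nogo} gives the proof. Part (a) includes the case $n=29$, $\alpha=0.05$. Part (b) shows that even the nominal level can be exceeded, however large the calibration sample is.

For grids, giving up exactness helps only in the first cell.

\begin{Pro}[Grids below the ordinary values]\label{prop:first}
A grid with $D_b\le x_b$ for all $b$ is BH-valid if and only if $D_b=x_b$ almost surely for every $b\ge2$ and $F_1(t)\le Nt$ for every $t>0$.
\end{Pro}

The proof is in Appendix~\ref{app:first}. Any further reduction in conservativeness must therefore allow some values to increase.

\section{Order-statistic smoothing and exact FDR}\label{sec:exact}
Let $U_{(1)}<\cdots<U_{(N)}$ be the order statistics of $N$ independent uniforms, independent of the scores. \emph{Order-statistic smoothing} is the grid rule
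\begin{equation}\label{eq:os}
 Q_j^{\mathrm{os}}=U_{(K_j)}.
\end{equation}
Recall that $\bQ$ is PRDS if, for every null $i$ and every increasing measurable set $A$, the map $x\mapsto\PP(\bQ\in A\mid Q_i=x)$ has a nondecreasing version.

\begin{Thm}[Exact FDR and uniqueness]\label{thm:exact}
Order-statistic smoothing is ordered and exact. In every model it is PRDS, and BH applied to it satisfies
\begin{equation}\label{eq:exact}
 \FDR=\pi_0\alpha\qquad\text{for all }n,m\ge1\text{ and }0<\alpha<1.
\end{equation}
Conversely, suppose a grid has $D_1<\cdots<D_N$ almost surely and gives $\FDR=\pi_0\alpha$ for every $m$, model, and level. Then $\bD$ has the law of $(U_{(1)},\ldots,U_{(N)})$.
\end{Thm}

Appendix~\ref{app:exact} proves the theorem. Strict increase means that the rule does not merge different ranks. Some such condition is needed, since the uninformative grid $D_1=\cdots=D_N=U$ also satisfies (\ref{eq:exact}). Independent smoothing does not satisfy it: Appendix~\ref{app:nogo} contains a three-test model in which its FDR is $\frac56\pi_0\alpha$.

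The two rules differ most below the rank floor. If $\alpha<\delta$, ordinary conformal BH rejects nothing. Independent smoothing then makes at most $\alpha N/(1-\alpha N)^2$ rejections on average, however large $m$ is \citep[Section~3.3]{deng2026}. If $M_1$ tests have rank one, order-statistic smoothing rejects all of them whenever $U_{(1)}\le\alpha M_1/m$. This event has conditional probability $1-(1-\alpha M_1/m)^N$. The expected number of rejections thus grows linearly in $m$ when $M_1/m$ stays bounded away from zero. On the other hand, $Q_j^{\mathrm{os}}$ can exceed $P_j$, as Theorem~\ref{thm:nogo} requires, and ordinary discoveries can be lost.

\section{What score order costs}\label{sec:cost}
\subsection{Exact rules lose half of the calibration sample}
One might hope for an exact grid with less noise than (\ref{eq:os}), at the price of turning (\ref{eq:exact}) into an inequality. There is no such grid.

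\begin{Thm}[Optimality among exact grids]\label{thm:optimal}
Every exact, BH-valid grid satisfies
\begin{equation}\label{eq:major}
 \sum_{b=1}^k\PP(D_b\le t)\le\sum_{b=1}^k\PP(U_{(b)}\le t),
 \qquad 1\le k\le N,\quad 0\le t\le1.
\end{equation}
The following statements hold in every independent model.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $p_j$ has a nonincreasing density, then $\PP(Q_j\le t)\le\PP(Q_j^{\mathrm{os}}\le t)$ for all $t$.
\item For a null $j$,
\begin{equation}\label{eq:half}
 \EE[(Q_j-p_j)^2]\ \ge\ \EE[(Q_j^{\mathrm{os}}-p_j)^2]=\frac1{6(n/2+1)}.
\end{equation}
\end{enumerate}
Part \textup{(b)} remains true if the bound $\FDR\le\pi_0\alpha$ is assumed only in independent models.
\end{Thm}

The proof is in Appendix~\ref{app:optimal}. Part (a) covers all alternatives with a likelihood ratio increasing in the score, including positive normal location shifts. For independent smoothing, the mean squared error in part (b) is $1/\{6(n+1)\}$. By this measure, the best exact, BH-valid grid with $n$ calibration scores is exactly as accurate as independent smoothing with $n/2$.

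\subsection{The trade-off between conservativeness and noise}
Ordinary values are conservative and have no auxiliary noise. Order-statistic values are exact and noisy. To compare all pointwise rules, consider one null test and define
\begin{equation}\label{eq:betanu}
 \beta=4N\int_0^1t\,\{t-\PP(Q_1\le t)\}\,dt=2N\bigl(\EE[Q_1^2]-\tfrac13\bigr),
 \qquad
 \nu=6N\,\EE[(Q_1-P_1)^2].
\end{equation}
For a grid, neither quantity depends on the model. For a general pointwise rule, we take the supremum of each over models.

The conservativeness $\beta$ is a weighted average of the unused Type I error. It is nonnegative for BH-valid rules, as the case $m=1$ shows. It is zero for exact rules and equals $1+\delta/3$ for the ordinary values.

The noise $\nu$ measures the loss of accuracy. For a grid in an independent model, $Q_1$ and $p_1$ are independent given $K_1$, and $p_1$ is then $\operatorname{Beta}(K_1,N+1-K_1)$. Hence, for bounded $\nu$,
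\[
 \EE[(Q_1-p_1)^2]
 =\EE\!\left[\Bigl(Q_1-\frac{K_1}{N+1}\Bigr)^2\right]+\frac1{6(N+1)}
 =\frac{1+\nu+o(1)}{6N}.
\]
The effective calibration size is therefore about $n/(1+\nu)$.

\begin{Thm}[Sharp trade-off]\label{thm:frontier}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every exact, BH-valid, ordered, pointwise rule has $\nu\ge1+\delta$. Order-statistic smoothing attains this bound.
\item Every BH-valid grid satisfies, for all $\ell>0$,
\begin{equation}\label{eq:finite}
 \beta+\ell\nu\ \ge\ \frac\ell{1+\ell}-2(1+3\ell)\bigl(\sqrt{\nu\delta/6}+\delta\bigr).
\end{equation}
Every sequence of BH-valid, ordered, pointwise rules, indexed by $n$, satisfies
\begin{equation}\label{eq:frontier}
 \liminf_{n\to\infty}\bigl(\sqrt{\beta_n}+\sqrt{\nu_n}\bigr)\ge1.
\end{equation}
\item For every $\theta\in[0,1]$, there are BH-valid grids with $\beta_n\to(1-\theta)^2$ and $\nu_n\to\theta^2$.
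\end{enumerate}
\end{Thm}

Appendix~\ref{app:frontier} proves the theorem. The lower bound averages the constraint $\Lambda(\bt)\le1$ over the level curves of a cubic polynomial. For $0<\theta<1$, the grids in part (c) are truncated versions of
\begin{equation}\label{eq:gauss}
 Q_j=\frac{P_j}{1-\theta Z\sqrt{(1-P_j)/K_j}+\theta/K_j},
\end{equation}
where one standard normal variable $Z$ is shared by all tests. The guarantee applies to the truncated version (\ref{eq:construct}), which controls FDR without an error term.

The common noise in (\ref{eq:gauss}) pays for a downward shift of about $\theta$ rank cells. The shift is linear in $\theta$, whereas the variance is quadratic. At $\theta=1/2$, three quarters of the conservativeness disappears and four fifths of the effective calibration size remains. Table~\ref{tab:summary} collects the conclusions.

\begin{table}[htbp]
\centering\small
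\begin{tabular}{@{}lcccc@{}}
\toprule
Rule & Ordered & Exact & FDR of BH & Limit of $(\beta,\nu)$\\
\midrule
Ordinary & yes & no & $\le\pi_0\alpha$ & $(1,0)$\\
Independent smoothing & no & yes & $\le\pi_0\alpha$ & $(0,0)$\\
Shared uniform & yes & yes & can exceed $\alpha$ & $(0,0)$\\
Common Gaussian noise, $0<\theta<1$ & yes & no & $\le\pi_0\alpha$ & $((1-\theta)^2,\theta^2)$\\
Order-statistic smoothing & yes & yes & $=\pi_0\alpha$ & $(0,1)$\\
\bottomrule
\end{tabular}
\caption{Properties of five rules. The first two rows are known. The other three follow from Theorems~\ref{thm:nogo}, \ref{thm:exact}, and \ref{thm:frontier}.}\label{tab:summary}
\end{table}

\section{Discussion}\label{sec:discussion}
The failure found by \citet{deng2026} cannot be repaired by a better exact allocation inside the rank cells. It can be repaired by randomizing the grid itself. Doing so recovers the identity $\FDR=\pi_0\alpha$ that BH has when the null distribution is known. For pointwise rules, the cost in accuracy is unavoidable, and Theorem~\ref{thm:frontier} gives the rate at which it can be exchanged for conservativeness.

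The lower bounds have a definite scope. Theorem~\ref{thm:nogo} allows arbitrary use of the test batch, but Section~\ref{sec:cost} concerns pointwise rules that keep the bound $\pi_0\alpha$ at every level. We do not know whether a rule that both uses the batch and leaves the rank cells can do better. Theorem~\ref{thm:optimal}(a) compares single-test power. Which point of the trade-off maximizes the power of BH in a given model remains open.

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

\section{The FDR identity and the reduction to grids}
\subsection{Proof of Proposition~\ref{prop:identity}}\label{app:identity}
\begin{proof}
Put $M_b=\#\{j:K_j\le b\}$ and
\[
 \widehat B=\max\bigl(\{b:D_b\le\alpha M_b/m\}\cup\{0\}\bigr).
\]
BH rejects exactly the tests with $K_j\le\widehat B$. Indeed, $D_b\le\alpha M_b/m$ implies $R\ge M_b$, so every test of rank at most $b$ is rejected. Conversely, if $b$ is the largest rank of a rejected test, then the rejection set is $\{j:K_j\le b\}$. Thus $R=M_b$ and $D_b\le\alpha M_b/m$, which gives $b\le\widehat B$.

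Fix a null $i$, and let $\cW=(Z_1,\ldots,Z_N,\bS_{-i})$. By (\ref{eq:exch}), the rank $K_i$ is uniform on $\{1,\ldots,N\}$ given $(\cW,\bD)$. The vector $\bt=\bt^{(i)}$ belongs to $\cT$ and is a function of $\cW$. Write $B=B(\bt)$.

Suppose $K_i=k$. For $k\le b\le n$, the $b$th largest calibration score is $Z_{b+1}$. Hence $\alpha M_b/m=t_b$ for all $b\ge k$, including $b=N$. It follows that $\widehat B\ge k$ if and only if $B\ge k$, and in that case $\widehat B=B$ and $R=mt_B/\alpha$. Averaging over $k$ gives
\[
 \EE\!\left[\frac{\ind\{i\text{ is rejected}\}}{R\vee1}\,\middle|\,\cW,\bD\right]
 =\frac1N\sum_{k=1}^B\frac{\alpha}{mt_B}
 =\frac\alpha m\,\frac{x_B}{t_B}.
\]
Since $\bD$ is independent of $\cW$, this proves (\ref{eq:identity}) and both sufficiency statements.

For necessity, let $\bt\in\cT$ have rational entries. Put $\alpha=t_N$, and choose $m$ so that all $a_b=mt_b/\alpha$ are integers. Fix $Z_1>\cdots>Z_N$, and assign these numbers in random order to the calibration sample and one null test. Place $a_1-1$ fixed alternatives above $Z_1$, and $a_b-a_{b-1}$ between $Z_{b+1}$ and $Z_b$ for $2\le b\le N$. We call this a \emph{permutation model}. It has $\bt^{(i)}=\bt$, so $\FDR=\pi_0\alpha\Lambda(\bt)$.

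Finally, approximate a general $\bt\in\cT$ from above by rational vectors in $\cT$. Every indicator $\ind\{D_b\le t_b\}$ is right-continuous, so $\Lambda$ converges by bounded convergence.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}
\begin{proof}
A pattern $\pi$ is an ordering of the $n+m$ score coordinates. For a set $T$ of $n+m$ positive integers, let $\mu_\pi(T)$ be the law of $\bQ$ when the elements of $T$ are used as scores in the order $\pi$. The laws on $[0,1]^m$ form a compact metric space under weak convergence.

By the theorem of \citet{ramsey1930}, for any finite colouring of the $r$-element subsets of an infinite set, there is an infinite subset whose $r$-element subsets all have one colour. Colour $T$ according to the cell containing $\mu_\pi(T)$ in a fine finite partition of the space of laws. Repeating this gives infinite sets of integers $X_1\supseteq X_2\supseteq\cdots$ such that $\{\mu_\pi(T):T\subset X_k\}$ has diameter at most $1/k$ for every pattern with $m\le k$. Consequently, for $T_k\subset X_k$, the laws $\mu_\pi(T_k)$ converge to a limit $\mu_\pi$ that does not depend on the choice of the $T_k$.

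The rule is pointwise, so deleting or relabelling tests in $\pi$ deletes or relabels the corresponding coordinates of $\mu_\pi$. In particular, the law of $Q_j$ under $\mu_\pi$ depends only on $K_j$. The order constraints are closed, so they also hold under $\mu_\pi$. Two tests of equal rank thus have ordered values with the same law, and these values are equal almost surely.

Let $\bD$ have the limit law for $N$ tests with ranks $1,\ldots,N$. Any pattern can be enlarged by adding one test of each rank. Comparing the original tests with the added ones shows that $\mu_\pi$ is the law of $(D_{K_j})_{j\le m}$.

Now fix the relative order of the scores in a permutation model, and realize it with numbers from $X_k$. As $k\to\infty$, the joint law of the ranks and $\bQ$ converges to their law under the grid. The FDP is locally constant in $\bQ$ unless a coordinate equals a BH critical value. For all but countably many $\alpha$, the FDR therefore converges, and the grid satisfies $\FDR\le\pi_0\alpha$. The BH rejection set is right-continuous in $\alpha$, so the bound holds at every level. By Appendix~\ref{app:identity}, validity in permutation models implies BH-validity. The case $m=1$ gives the stated convergence.
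\end{proof}

\section{Smoothing within rank cells}
\subsection{Proof of Theorem~\ref{thm:nogo}}\label{app:nogo}
\begin{proof}
Fix distinct scores and a test $j$. Permute $C_1,\ldots,C_n,S_j$ at random, and treat the other test scores as fixed alternatives. In this model $Q_j\le P_j$, and
\[
 \PP(Q_j\le x_b)=x_b=\PP(P_j\le x_b),\qquad 0\le b\le N.
\]
The events $\{Q_j\le x_b\}$ and $\{P_j\le x_b\}$ therefore agree almost surely. Since $Q_j$ is uniform, it is uniform on $(x_{b-1},x_b)$ given $K_j=b$. By symmetry in the calibration scores, this is its conditional law at the original scores. Two tests of equal rank then have ordered values with the same law, so their values are equal almost surely.

\emph{Part (a).} Take one null and two alternatives $T_1,T_2$, with $T_1$ above all other scores. Condition on the alternatives and on the pooled calibration and null scores $Z_1>\cdots>Z_N$. Let $k$ be the number of pooled scores above $T_2$. The BH critical values are $\delta/2$, $\delta$, and $3\delta/2$.

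If the null has rank one, it is rejected together with $T_1$. The rank of $T_2$ is then $k\vee1$. Hence $T_2$ is rejected with probability $1$, $1/2$, or $0$ according as $k\le1$, $k=2$, or $k\ge3$.

If the null has rank two, it is rejected only when all three tests are. For $k\le2$, this happens exactly when the common value in the second cell is at most $3\delta/2$, which has probability $1/2$. For $k\ge3$ it is impossible. A null of rank three or more is never rejected. The conditional mean FDPs are therefore
\[
\begin{array}{l|ccc}
 &k\le1&k=2&k\ge3\\ \hline
 \text{null of rank one}&1/3&5/12&1/2\\
 \text{null of rank two}&1/6&1/6&0
\end{array}
\]
Each rank has probability $\delta$, and $\pi_0\alpha=\delta/2$. Thus
\[
 \FDR=\pi_0\alpha\bigl\{1+\tfrac16\PP(k=2)\bigr\}.
\]
A permutation model can have $k=2$ with certainty. In the independent model with $\Unif(0,1)$ nulls, $T_1\sim\Unif(1,2)$, and $T_2\sim\Unif(1/2,1)$, we have $\PP(k=2)>0$.

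For comparison, consider independent smoothing with $k=1$. A null of rank two shares its cell with $T_2$, and both values are at most $3\delta/2$ with probability $1/4$. The FDR is then $(1/3+1/12)\delta=\frac56\pi_0\alpha$.

\emph{Part (b).} Let the calibration and null scores be $\Unif(-1,0)$. Take $\lceil m\delta/\alpha\rceil$ alternatives from $\Unif(0,1)$ and $\lceil m\delta/(2\alpha)\rceil$ from $\Unif(-2\delta-\delta^2,-2\delta)$, all independently. Let $M_b$ count the tests of rank at most $b$, let $V_b$ count the nulls among them, and put $h_b=\alpha NM_b/m$. Then $h_1\ge1$, so the first cell is always rejected.

On the event $\cE=\{h_b\le b-1\text{ for all }b\ge3\}$, no test of rank three or more is rejected. The second cell, if occupied, is rejected with conditional probability $h_2-1\in[0,1]$. For every rule in the theorem,
\begin{equation}\label{eq:nogo-b}
 \frac{\FDR}\alpha\ \ge\
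 \EE\!\left[\ind_\cE\left\{(h_2-1)\frac{NV_2}{mh_2}+(2-h_2)\frac{NV_1}{mh_1}\right\}\right].
\end{equation}

We let $m\to\infty$, then $n\to\infty$, and then $\alpha\to0$. Let $Y_1<\cdots<Y_n$ be the negated calibration scores, and put $Y_N=1$. As $m\to\infty$, almost surely,
\[
 \frac{V_b}m\to\bar\pi Y_b,\qquad
 h_b\to1+\tfrac12G(Y_b)+\bar\pi\alpha NY_b,
\]
where $\bar\pi=1-3\delta/(2\alpha)$ and $G$ is the distribution function of $\Unif(2\delta,2\delta+\delta^2)$.

Since $b-5/2\ge b/6$ for $b\ge3$, the event $\cE$ eventually holds if $\max_bNY_b/b<1/(6\alpha)$. The sequence $NY_b/b$ is a reverse martingale with mean one. By the maximal inequality, this condition fails with probability at most $6\alpha$.

As $n\to\infty$, $(NY_1,NY_2)$ converges in distribution to the first two points $(\Gamma_1,\Gamma_2)$ of a unit-rate Poisson process. Put $g_b=1+\frac12\ind\{\Gamma_b>2\}$. By Fatou's lemma, the iterated lower limit of the right side of (\ref{eq:nogo-b}) is at least
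\begin{align*}
 \EE\!\left[(g_2-1)\frac{\Gamma_2}{g_2}+(2-g_2)\frac{\Gamma_1}{g_1}\right]
 &=\tfrac13\EE[\Gamma_2;\Gamma_2>2]+\EE[\Gamma_1;\Gamma_2\le2]\\
 &\qquad+\tfrac12\EE[\Gamma_1;\Gamma_1\le2<\Gamma_2]+\tfrac13\EE[\Gamma_1;\Gamma_1>2]\\
 &=\tfrac{10}3e^{-2}+(1-5e^{-2})+e^{-2}+e^{-2}.
\end{align*}
This equals $1+e^{-2}/3>1.045$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:first}}\label{app:first}
\begin{proof}
Suppose the grid is BH-valid. Fix $b\ge2$ and $t\in(x_{b-1},x_b)$. Put $t_l=x_{b-1}$ for $l<b$ and $t_l=t$ for $l\ge b$. Then $B\ge b-1$. The ratio $x_B/t_B$ equals one if $B=b-1$ and exceeds one otherwise. Since $\Lambda(\bt)\le1$, we have $D_b>t$ almost surely, and hence $D_b=x_b$. A constant vector with value $t<\delta$ now gives $F_1(t)/(Nt)\le1$. For $t\ge\delta$ this bound is automatic.

Conversely, assume the two conditions and fix $\bt\in\cT$. If $x_b\le t_b$ for some $b\ge2$, then $B$ is the largest such index and $x_B/t_B\le1$. Otherwise $\Lambda(\bt)=F_1(t_1)/(Nt_1)\le1$.
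\end{proof}

\section{Order-statistic smoothing}
\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\begin{proof}
\emph{Exactness and PRDS.} The rule is ordered by definition. Fix a null $i$, and condition on $\cW$ as in Appendix~\ref{app:identity}. The rank $K_i$ is uniform and independent of the sorted uniforms, so $Q_i$ is a randomly chosen member of the auxiliary sample. Let $O_1<\cdots<O_n$ be the remaining members. Then $Q_i$ is uniform and independent of $(O_1,\ldots,O_n,\cW)$.

Put $O_l=0$ for $l\le0$ and $O_l=1$ for $l>n$. For $j\ne i$, let $a$ be the number of pooled scores above $S_j$, which is a function of $\cW$. We have $K_j=a$ if $K_i\le a$, and $K_j=a+1$ otherwise. Hence $Q_j$ equals $O_{a-1}$ if $K_i<a$, equals $Q_i$ if $K_i\in\{a,a+1\}$, and equals $O_{a+1}$ if $K_i>a+1$. Since $O_{K_i-1}<Q_i<O_{K_i}$, this says that
\[
 Q_j=\min\bigl\{O_{a+1},\max(O_{a-1},Q_i)\bigr\}.
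\]
Thus $\bQ$ is a function of $Q_i$ and of variables independent of $Q_i$, and it is nondecreasing in $Q_i$. This proves PRDS.

\emph{The FDR identity.} By Proposition~\ref{prop:identity}, it suffices to show $\Lambda(\bt)=1$. This is a standard step-up identity for independent uniforms \citep{by2001,heesen2015}, and we recall its proof. Let $B_l\ge1$ be the value of $B$ when $U_l$ is replaced by zero. For $b\ge1$,
\[
 \{U_l\le t_b,\ B=b\}=\{U_l\le t_b,\ B_l=b\},
\]
because the replacement does not change the number of uniforms below any $t_c$ with $c\ge b$. When $B=b$, exactly $b$ uniforms are at most $t_b$. Since $B_l$ is independent of $U_l$,
\[
 N\Lambda(\bt)=\sum_{l=1}^N\sum_{b=1}^N\frac{\PP(U_l\le t_b,\,B_l=b)}{t_b}
 =\sum_{l=1}^N\sum_{b=1}^N\PP(B_l=b)=N.
\]

\emph{Uniqueness.} Suppose $\bD$ is strictly increasing and $\Lambda=1$ on $\cT$. Constant vectors give $\sum_bF_b(t)=Nt$, so every $D_b$ has a density bounded by $N$.

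Fix $k$ and $0<t_{k+1}\le\cdots\le t_N<1$, and define
\[
 \cE=\{D_l>t_l\text{ for all }l>k\},\qquad
 G(t)=\PP(\cE,\,D_k\le t),\qquad X(s)=\#\{b:D_b\le s\}.
\]
For $k=N$, the event $\cE$ is certain, and we put $t_{N+1}=D_{N+1}=1$. For $0<s\le t<t_{k+1}$, complete $\bt$ by setting $t_k=t$ and $t_l=s$ for $l<k$. Outside $\cE$, the ratio $B/t_B$ does not depend on $s$ or $t$. Therefore
\[
 \frac ktG(t)+\frac1s\EE[X(s);\,\cE,\,D_k>t]
\]
does not depend on them either. Subtracting its value at $t=s$ gives
\begin{equation}\label{eq:unique}
 \frac ktG(t)-\frac ksG(s)=\frac1s\EE[X(s);\,\cE,\,s<D_k\le t].
\end{equation}

On the last event, $X(s)=k-1$ unless $k\ge2$ and $D_k-D_{k-1}\le t-s$. Sum (\ref{eq:unique}) over a partition, with mesh $\varepsilon$, of an interval $[a,a']\subset(0,t_{k+1})$. Replacing $X(s)$ by $k-1$ changes nothing if $k=1$. Otherwise it changes the sum by at most $(k/a)\PP(D_k-D_{k-1}\le\varepsilon)$, which tends to zero with $\varepsilon$. Hence
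\[
 \frac{kG(a')}{a'}-\frac{kG(a)}a=(k-1)\int_a^{a'}\frac{dG(t)}t.
\]
The function $G$ is Lipschitz, so $tG'(t)=kG(t)$ almost everywhere. Thus $G(t)/t^k$ is constant on $(0,t_{k+1}]$.

For $k=N$, this gives $F_N(t)=t^N$. For $k<N$, fix $0<t\le u<1$. We have shown that
\[
 \PP(\cE,\,D_k\le t)=(t/u)^k\,\PP(\cE,\,D_k\le u)
\]
whenever $t_{k+1}\ge u$. These events $\cE$ are closed under intersection and include $\{D_{k+1}>u\}$. They generate the restriction of $\mathcal F=\sigma(D_{k+1},\ldots,D_N)$ to that event. Therefore, almost surely on $\{D_{k+1}>u\}$,
\[
 \PP(D_k\le t\mid\mathcal F)=(t/u)^k\,\PP(D_k\le u\mid\mathcal F).
\]
Let $u$ increase to $D_{k+1}$ through the rationals. Since $D_k<D_{k+1}$, we obtain $\PP(D_k\le t\mid\mathcal F)=(t/D_{k+1})^k$ for $t<D_{k+1}$. These are the successive conditional laws of uniform order statistics.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}
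We first record a bound that is also used in Appendix~\ref{app:frontier}. Let $\bt\in\cT$ be such that $r_b=x_b/t_b$ is nondecreasing, and put $r_0=0$. Since $r_B=\sum_{b\le B}(r_b-r_{b-1})$, and $D_b\le t_b$ implies $b\le B$,
\begin{equation}\label{eq:marginal}
 \sum_{b=1}^NF_b(t_b)(r_b-r_{b-1})\le\Lambda(\bt).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Put $H_k=\sum_{b\ge k}F_b$, with $H_{N+1}=0$. Exactness means that $H_1(t)=Nt$, so all $F_b$ are Lipschitz. Take $0<s<t<1$ with $s\ge(1-\delta)t$. Set $t_b=s$ for $b<k$ and $t_b=t$ for $b\ge k$. Then $r_b$ is nondecreasing, and (\ref{eq:marginal}) becomes
\begin{equation}\label{eq:twolevel}
 \frac{H_k(t)}t-\frac{H_k(s)}s-(k-1)F_k(t)\Bigl(\frac1s-\frac1t\Bigr)\le N\{\Lambda(\bt)-1\}.
\end{equation}
The right side is nonpositive. Dividing by $t-s$ and letting $s\uparrow t$ gives, for almost every $t$,
\begin{equation}\label{eq:ode}
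 tH_k'(t)\le H_k(t)+(k-1)F_k(t)=kH_k(t)-(k-1)H_{k+1}(t).
\end{equation}
Equivalently, $(H_k/t^k)'\le-(k-1)H_{k+1}/t^{k+1}$. Since $H_k(1)=N-k+1$,
\begin{equation}\label{eq:integrated}
 H_k(t)\ge t^k\left\{N-k+1+(k-1)\int_t^1\frac{H_{k+1}(u)}{u^{k+1}}\,du\right\}.
\end{equation}

Write $F_b^*$ and $H_k^*$ for the corresponding functions of the uniform order statistics. They satisfy
\[
 t(F_b^*)'(t)=b\binom Nbt^b(1-t)^{N-b}=b\{F_b^*(t)-F_{b+1}^*(t)\},
\]
with $F_{N+1}^*=0$. Summing over $b\ge k$ gives equality in (\ref{eq:ode}), and hence in (\ref{eq:integrated}). Downward induction on $k$ now yields $H_k\ge H_k^*$. Since $H_1=H_1^*$, this is (\ref{eq:major}).

\emph{Part (a).} If $p_j$ has a nonincreasing density $f$, then
\[
 w_b=\PP(K_j=b)=\int_0^1f(p)\binom n{b-1}p^{b-1}(1-p)^{N-b}\,dp=\delta\,\EE[f(U_{(b)})]
\]
is nonincreasing in $b$. With $w_{N+1}=0$,
\[
 \PP(Q_j\le t)=\sum_{k=1}^N(w_k-w_{k+1})\sum_{b\le k}F_b(t),
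\]
and (\ref{eq:major}) applies to each term.

\emph{Part (b).} Put $H=\sum_kH_k=\sum_bbF_b$, and define $H^*$ likewise. Since $H\ge H^*$,
\begin{equation}\label{eq:cross}
 \sum_bb\,\EE[D_b]=\int_0^1\Bigl\{\frac{N(N+1)}2-H(t)\Bigr\}dt
 \le\sum_bb\,\EE[U_{(b)}]=\frac{N(2N+1)}6.
\end{equation}
For a null $j$, both $Q_j$ and $p_j$ are uniform. Given $K_j=b$, they are independent and $p_j$ has mean $b/(N+1)$. Hence
\[
 \EE[(Q_j-p_j)^2]=\frac23-\frac2{N(N+1)}\sum_bb\,\EE[D_b]\ge\frac1{3(N+1)},
\]
with equality for order-statistic smoothing. This is (\ref{eq:half}). Substituting $(b-1/2)\delta$ for $\EE[D_b]$ gives the value $1/(6N)$ for independent smoothing.

\emph{Validity in independent models only.} Take $s/t$ rational and $\alpha=t$. Use one null and $ms/t-1$ alternatives above the null support. Let the remaining alternatives have oracle values in a short interval around $u\in(0,1)$. As the interval shrinks, $\bt^{(i)}$ equals the two-level vector above with probability tending to one, where $k\sim\operatorname{Bin}(N,u)$. By (\ref{eq:identity}), the mean of $\Lambda$ over this law of $k$ is at most one.

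Integrating over $u$ makes $k$ uniform on $\{0,\ldots,N\}$. The value $k=0$ gives a constant vector, for which $\Lambda=1$. The sum over $k=1,\ldots,N$ of the left side of (\ref{eq:twolevel}) is therefore nonpositive. Put $\widetilde H(t)=H(t)-Nt=\sum_k(k-1)F_k(t)$. Letting $s\uparrow t$ gives $t\widetilde H'\le2\widetilde H$ almost everywhere. Thus $\widetilde H(t)\ge\binom N2t^2$, with equality for uniform order statistics. Again $H\ge H^*$, which is all that (\ref{eq:cross}) requires.
\end{proof}

\section{The sharp trade-off}\label{app:frontier}
\subsection{Proof of Theorem~\ref{thm:frontier}(a) and (b)}
\begin{proof}
By Proposition~\ref{prop:reduction}, every BH-valid, ordered, pointwise rule yields a BH-valid grid whose $\beta$ and $\nu$ are no larger. The grid is exact if the rule is. It therefore suffices to consider grids.

For an exact grid, (\ref{eq:cross}) gives $\EE[Q_1P_1]\le(2N+1)/(6N)$. Hence
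\[
 \EE[(Q_1-P_1)^2]\ge\frac13+\frac{(N+1)(2N+1)}{6N^2}-\frac{2N+1}{3N}=\frac{N+1}{6N^2},
\]
with equality for order-statistic smoothing. This proves part (a). We prove part (b) in three steps.

\emph{A family of critical values.} Put $\lambda=3\ell$ and $\gamma=\lambda/(3+\lambda)=\ell/(1+\ell)$. Define
\[
 W(x,y)=y^2\{(1+\lambda)y-\lambda x\},\qquad L(x,y)=y^2+\lambda(y-x)^2.
\]
For $x,w\ge0$, let $y(x,w)$ be the unique solution of $W(x,y)=w$ with $y\ge\lambda x/(1+\lambda)$. It is continuous, and for $x>0$ implicit differentiation gives
\begin{equation}\label{eq:slope}
 y_w=\frac1{y\{3(1+\lambda)y-2\lambda x\}},\qquad
 y_x=\frac{\lambda y}{3(1+\lambda)y-2\lambda x}.
\end{equation}
The last denominator is at least $(1+\lambda)y$, which is at least $\lambda x$. Therefore $0<y_x<1$ and $y_x\le y/x$. Thus both $y$ and $r(x,w)=x/y(x,w)$ are nondecreasing in $x$. Since $y(1,1)=1$, the vector $t_b=y(x_b,w)$ lies in $\cT$ for $0<w<1$, and (\ref{eq:marginal}) applies to it.

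\emph{Averaging over the family.} Put $w_b=\max\{W(x_b,D_b),0\}$. For $w>0$, the event $\{D_b\le y(x_b,w)\}$ equals $\{w_b\le w\}$. Integrating (\ref{eq:marginal}) over $w\in(0,1)$ and using $\Lambda\le1$ gives
\begin{equation}\label{eq:averaged}
 \EE\sum_{b=1}^N\int_{w_b}^1\{r(x_b,w)-r(x_{b-1},w)\}\,dw\le1.
\end{equation}
When $w_b>1$, the integral is oriented and nonpositive, so including it preserves the inequality.

With $y=y(x,w)$, define $J(x,w)=\frac32(1+\lambda)xy^2-2\lambda x^2y$. By (\ref{eq:slope}),
\[
 J_w=r(x,w),\qquad J_x=\tfrac32\{L(x,y)-\lambda x^2\},\qquad
 J(0,w)=0,\qquad J(1,1)=\frac{3-\lambda}2.
\]
Let $Y(x)=y(x,w_b)$ for $x_{b-1}<x\le x_b$. The sum in (\ref{eq:averaged}) equals
\[
 J(1,1)-\sum_{b=1}^N\{J(x_b,w_b)-J(x_{b-1},w_b)\}
 =\frac32-\frac32\int_0^1L(x,Y(x))\,dx.
\]
We conclude that
\begin{equation}\label{eq:key}
 \EE\int_0^1L(x,Y(x))\,dx\ge\frac13.
\end{equation}

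\emph{Returning to the grid.} We have $Y(x_b)=\max\{D_b,\lambda x_b/(1+\lambda)\}$. The point $\lambda x_b/(1+\lambda)$ minimizes $L(x_b,\cdot)$ and lies below $x_b$. Together with $0<y_x<1$, this gives
\[
 L(x_b,Y(x_b))\le L(x_b,D_b),\qquad
 |Y(x)-x|\le|D_b-x_b|+\delta\quad\text{on }(x_{b-1},x_b].
\]
The second equation in (\ref{eq:slope}) can be written as $yy_x=\gamma y-2\gamma(y-x)y_x$. Inside the $b$th interval, therefore,
\begin{align*}
 \frac d{dx}L(x,Y(x))
 &=2\gamma x+2(Y-x)\{\gamma(1-2Y')-\lambda(1-Y')\}\\
 &\ge2\gamma x-2(1+\lambda)(|D_b-x_b|+\delta).
\end{align*}
Integration by parts now gives
\begin{align*}
 \int_{x_{b-1}}^{x_b}L(x,Y(x))\,dx
 &=\delta L(x_b,Y(x_b))-\int_{x_{b-1}}^{x_b}(x-x_{b-1})\frac d{dx}L(x,Y(x))\,dx\\
 &\le\delta L(x_b,D_b)-\gamma\delta^2\bigl(x_{b-1}+\tfrac23\delta\bigr)
 +(1+\lambda)\delta^2(|D_b-x_b|+\delta).
\end{align*}
Sum over $b$, and use (\ref{eq:key}) and $\delta\sum_b(x_{b-1}+2\delta/3)\ge1/2$. The result is
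\[
 \frac13\le\EE[Q_1^2]+\lambda\EE[(Q_1-P_1)^2]-\frac{\gamma\delta}2
 +(1+\lambda)\delta\bigl(\EE|Q_1-P_1|+\delta\bigr).
\]
Multiplying by $2N$ and using $\EE|Q_1-P_1|\le\sqrt{\nu\delta/6}$ proves (\ref{eq:finite}).

Finally, let $(\beta,\nu)$ be a finite limit point of $(\beta_n,\nu_n)$. Then $\beta\ge\ell/(1+\ell)-\ell\nu$ for every $\ell>0$. If $0<\nu<1$, the choice $\ell=\nu^{-1/2}-1$ gives $\beta\ge(1-\sqrt\nu)^2$. If $\nu=0$, letting $\ell\to\infty$ gives $\beta\ge1$. If $\nu\ge1$, there is nothing to prove. This establishes (\ref{eq:frontier}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frontier}(c)}
\begin{proof}
The ordinary grid gives $\theta=0$, and order-statistic smoothing gives $\theta=1$. Assume $0<\theta<1$.

\emph{The construction.} Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Fix $a>0$, and define on $[0,1]$
\[
 \zeta(z)=\max\{-a,\min(a,\Phi^{-1}(z))\},\qquad \psi(z)=-\int_0^z\zeta(u)\,du.
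\]
Then $\int_0^1\zeta=0$ and $0\le\psi(z)\le a(1-z)$. On $I=(\Phi(-a),\Phi(a))$, we have $\zeta'=1/\varphi(\zeta)$ and
\begin{equation}\label{eq:psi}
 \psi(z)\zeta'(z)=1-\frac{\varphi(a)-a\Phi(-a)}{\varphi(\zeta(z))}>0.
\end{equation}
Let $\sigma$ be a nonincreasing $C^1$ function on $[0,1]$ with $\sigma(1)=0$. Let $\rho$ and $\chi$ be nonnegative $C^1$ functions, with compact supports in $(0,1)$ and $I$ respectively, such that
\begin{equation}\label{eq:strict}
 \rho^2<-2\sigma\sigma'\ \text{ on }\operatorname{supp}\rho,\qquad
 \chi^2<\psi\zeta'\ \text{ on }\operatorname{supp}\chi.
\end{equation}
None of these functions depends on $N$. With one uniform variable $U$, set
\begin{equation}\label{eq:construct}
 D_b=\frac{x_b}{g(x_b,U)},\qquad
 g(x,z)=1-\frac{\sigma(x)\zeta(z)}{\sqrt N}+\frac{\rho(x)\chi(z)}N.
\end{equation}

As $N\to\infty$, $g\to1$ and $g_x\to0$ uniformly. For large $N$, the function $x/g(x,z)$ is therefore increasing in $x$. It equals one at $x=1$, so $\bD$ is a grid. On $\operatorname{supp}\rho\times\operatorname{supp}\chi$, the product $\sigma(x)\zeta'(z)$ is bounded away from zero, and elsewhere $\rho(x)\chi'(z)=0$. For large $N$, it follows that $g$ is nonincreasing in $z$.

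\emph{A telescoping inequality.} For $0\le b\le N$, put $\mu_b=\sigma(x_b)/\sqrt N$ and $A_b(z)=z+\mu_b\psi(z)$. We claim that, for large $N$,
\begin{equation}\label{eq:potential}
 (z-z')\,g(x_b,z)\le A_{b-1}(z)-A_b(z'),\qquad 0\le z'\le z\le1,\quad 1\le b\le N.
\end{equation}
Write $s=z-z'$ and $\Delta(z,s)=\int_{z-s}^z\{\zeta(z)-\zeta(u)\}\,du\ge0$. Then (\ref{eq:potential}) is equivalent to
\begin{equation}\label{eq:amgm}
 \frac{s\rho(x_b)\chi(z)}N\le(\mu_{b-1}-\mu_b)\psi(z)+\mu_b\Delta(z,s).
\end{equation}
The right side is nonnegative, so we may assume $x_b\in\operatorname{supp}\rho$ and $z\in\operatorname{supp}\chi$. By (\ref{eq:strict}) and compactness, there is a constant $c\in(0,1)$ such that $\rho\chi\le c\sqrt{2\sigma|\sigma'|\psi\zeta'}$ on the product of the supports. By uniform continuity, there is an $s_0>0$, independent of $N$ and smaller than every point of $\operatorname{supp}\chi$, such that for large $N$
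\[
 \mu_{b-1}-\mu_b\ge c\,|\sigma'(x_b)|N^{-3/2},\qquad
 \Delta(z,s)\ge c\,\zeta'(z)s^2/2\quad\text{for }s\le s_0.
\]
For $s\le s_0$, the inequality between arithmetic and geometric means shows that the right side of (\ref{eq:amgm}) is at least $cs\sqrt{2\sigma|\sigma'|\psi\zeta'}/N$, as required. For $s>s_0$, convexity of $\Delta(z,\cdot)$ gives $\Delta(z,s)\ge s\Delta(z,s_0)/s_0$. The right side is then at least a fixed positive multiple of $s/\sqrt N$, which exceeds the left side for large $N$. This proves (\ref{eq:potential}).

\emph{BH-validity.} Take $N$ large enough for the preceding statements and for $\mu_0a\le1$. Then $A_0\le1$. Fix any $\bt\in\cT$, and put $z_b=\PP(B\ge b)$, with $z_{N+1}=0$. The index $B$ is a nonincreasing function of $U$, so $B=b$ when $z_{b+1}<U<z_b$. If this interval is nonempty, then $x_b/t_b\le g(x_b,z)$ throughout it, and by continuity also at $z=z_b$. Therefore (\ref{eq:potential}) gives
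\[
 \Lambda(\bt)\le\sum_{b=1}^N(z_b-z_{b+1})\,g(x_b,z_b)
 \le\sum_{b=1}^N\{A_{b-1}(z_b)-A_b(z_{b+1})\}=A_0(z_1)\le1.
\]
By Proposition~\ref{prop:identity}, the grid is BH-valid. The required size of $N$ does not depend on $m$, $\alpha$, or the model.

\emph{The limits of $\beta$ and $\nu$.} Uniformly in $x$ and $z$,
\[
 \frac1g=1+\frac{\sigma\zeta}{\sqrt N}+O(N^{-1}),\qquad
 \frac1{g^2}=1+\frac{2\sigma\zeta}{\sqrt N}+\frac{3\sigma^2\zeta^2-2\rho\chi}N+O(N^{-3/2}).
\]
Since $\int\zeta=0$ and $\delta\sum_bx_b^2=1/3+\delta/2+O(\delta^2)$, we obtain
\begin{equation}\label{eq:limits}
 \nu_n\to\bar\nu=6\int_0^1\zeta^2\,dz\int_0^1x^2\sigma^2\,dx,\qquad
 \beta_n\to1+\bar\nu-4\int_0^1\chi\,dz\int_0^1x^2\rho\,dx.
\end{equation}

Choose $\sigma(x)\le\theta\sqrt{1/x-1}$, with equality on $[\varepsilon,1-\varepsilon]$. On that interval $-2\sigma\sigma'=\theta^2/x^2$, so $\rho$ can approximate $\theta/x$ there from below in $L^1$. Likewise, $\chi$ can approximate $\sqrt{\psi\zeta'}$ on $I$ from below in $L^1$. Let these approximation errors and $\varepsilon$ tend to zero, and let $a\to\infty$. By (\ref{eq:psi}) and dominated convergence,
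\[
 \int\zeta^2\to1,\qquad \int\chi\to1,\qquad
 \int x^2\sigma^2\to\frac{\theta^2}6,\qquad \int x^2\rho\to\frac\theta2.
\]
The limits in (\ref{eq:limits}) then tend to $\theta^2$ and $1+\theta^2-2\theta$.

For each integer $k\ge1$, we can thus fix functions and a threshold $n_k$ such that, for $n\ge n_k$, the grid (\ref{eq:construct}) is BH-valid and $(\beta_n,\nu_n)$ is within $1/k$ of $((1-\theta)^2,\theta^2)$. Take the $n_k$ strictly increasing. Using the $k$th choice for $n_k\le n<n_{k+1}$, and the ordinary grid for $n<n_1$, completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bates et~al.(2023)]{bates2023}
Bates, S., Cand\`es, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. \emph{Annals of Statistics} 51, 149--178.

\bibitem[Bell and Doksum(1965)]{bell1965}
Bell, C.~B. and Doksum, K.~A. (1965). Some new distribution-free statistics. \emph{Annals of Mathematical Statistics} 36, 203--214.

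\bibitem[Benjamini and Hochberg(1995)]{bh1995}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society, Series B} 57, 289--300.

\bibitem[Benjamini and Yekutieli(2001)]{by2001}
Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Annals of Statistics} 29, 1165--1188.

\bibitem[Deng and Fu(2026)]{deng2026}
Deng, M. and Fu, Y. (2026). Smoothed conformal testing with small calibration sets. arXiv:2611.27315.

\bibitem[Finner and Roters(2001)]{finner2001}
Finner, H. and Roters, M. (2001). On the false discovery rate and expected type I errors. \emph{Biometrical Journal} 43, 985--1005.

\bibitem[Habiger and Rudra(2026)]{habiger2026}
Habiger, J. and Rudra, P. (2026). Minimally discrete and minimally randomized p-values. arXiv:2602.18656.

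\bibitem[Heesen and Janssen(2015)]{heesen2015}
Heesen, P. and Janssen, A. (2015). Inequalities for the false discovery rate (FDR) under dependence. \emph{Electronic Journal of Statistics} 9, 679--716.

\bibitem[Hennh\"ofer and Preisach(2026)]{hennhofer2026}
Hennh\"ofer, O. and Preisach, C. (2026). Beyond validity: statistical power limits in the joint discovery process of conformal anomaly detection. arXiv:2603.23205.

\bibitem[Lim(2026)]{lim2026}
Lim, R. (2026). Almost controlled: the FDR of Benjamini--Hochberg on weighted conformal p-values. arXiv:2611.21509.

\bibitem[Marandon et~al.(2024)]{marandon2024}
Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. \emph{Annals of Statistics} 52, 157--183.

\bibitem[Mary and Roquain(2022)]{mary2022}
Mary, D. and Roquain, E. (2022). Semi-supervised multiple testing. \emph{Electronic Journal of Statistics} 16, 4926--4981.

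\bibitem[Moran et~al.(1985)]{moran1985}
Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. \emph{Journal of the ACM} 32, 938--949.

\bibitem[Rajchert and Keich(2023)]{rajchert2023}
Rajchert, A. and Keich, U. (2023). Controlling the false discovery rate via competition: is the $+1$ needed? \emph{Statistics and Probability Letters} 197, 109819.

\bibitem[Ramsey(1930)]{ramsey1930}
Ramsey, F.~P. (1930). On a problem of formal logic. \emph{Proceedings of the London Mathematical Society} (2) 30, 264--286.

\bibitem[Vovk et~al.(2019)]{vovk2019}
Vovk, V., Shen, J., Manokhin, V. and Xie, M. (2019). Nonparametric predictive distributions based on conformal prediction. \emph{Machine Learning} 108, 445--474.

\bibitem[Vovk et~al.(2022)]{vovk2022}
Vovk, V., Gammerman, A. and Shafer, G. (2022). \emph{Algorithmic Learning in a Random World}, 2nd edn. Springer.

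\bibitem[Xu and Ramdas(2023)]{xu2023}
Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.
\end{thebibliography}
\end{document}
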